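# When Invariant Monotonicity Characterizes Invexity: Locality and Geodesic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which kernels η the invexity of a function can be recognized from the invariant monotonicity of its gradient. Let η be of class C², with η(x, y) = x − y + o(‖x − y‖), and let it admit one coercive strongly invex C² function. We prove that invariant monotonicity characterizes invexity if and only if invexity coincides with geodesic convexity for an affine connection determined by η. Otherwise, no condition on the gradient at a bounded number of points characterizes invexity. If, in addition, η is real analytic, or is smooth and the dimension is at most two, the characterization holds exactly when η is an inverse exponential map. An equivalent requirement is a differential, curved form of Condition C. This description fails for smooth kernels in dimension three. In the analytic and low-dimensional cases, we also solve the corresponding problems for quasiinvexity, pseudoinvexity, and strict pseudoinvexity, provided that η has no zeros off the diagonal.

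**Key Words.** Invariant monotone maps, invex functions, generalized invex functions, Condition C, geodesic convexity.

## 1. Introduction

Invexity replaces the vector x − y in the gradient inequality of a convex function by a kernel η(x, y). It was introduced in Ref. 1 and named in Ref. 2, and its quasi and pseudo versions were studied in Ref. 3. In Ref. 4, Mohan and Neogy introduced Condition C, a pair of identities for η under which invexity can be studied along segments. Relations with convexity along curves were considered in Ref. 5, and explicit constructions of kernels are collected in Ref. 6.

In Ref. 7, Karamardian and Schaible matched the main kinds of generalized convexity with kinds of generalized monotonicity of the gradient. Versions for invex functions were given in Refs. 8–11. In particular, Yang, Yang, and Teo (Ref. 10) matched five kinds of invariant monotonicity with five kinds of invexity, using Condition C and an endpoint inequality. Nonsmooth and Riemannian extensions appear in Refs. 12–13. When η is the inverse exponential map of a Riemannian manifold, the equivalences belong to the theory of geodesic convexity; see Refs. 14–15. All of these results give sufficient conditions. According to Remark 2.3 of Ref. 10, the theory should cover every kernel of the form x − y + o(‖x − y‖), but such kernels need not satisfy Condition C; see Ref. 16. Two questions therefore remain. For which of these kernels are the equivalences true? When they fail, can they be restored by a better definition of monotonicity? To our knowledge, neither question has been answered.

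In this paper, we answer both questions for invexity, for C² kernels of the above form that admit a coercive strongly invex C² function. The equivalence holds exactly when invexity is geodesic convexity for a connection determined by η. When it fails, no definition involving the gradient at a bounded number of points can restore it (Theorem 3.1). The main tool is a locality theorem for continuous kernels (Theorem 2.1). If η is also analytic, or smooth with n ≤ 2, we determine the kernel itself and show that a curved Condition C is necessary and sufficient (Theorem 4.1). In the same setting, for kernels without zeros off the diagonal, we settle the quasi and pseudo versions (Theorem 5.1). Examples show that neither the C² hypothesis nor the restriction on the dimension can be removed. The new content of these theorems is necessity. Discontinuous kernels, which Condition C allows, are not treated.

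## 2. Gradient Tests and Local Invexity

Let Γ be a nonempty open connected subset of ℝⁿ, and let η: Γ × Γ → ℝⁿ be continuous. Functions on Γ are real valued and of class C¹. A function is called coercive if its sublevel sets are compact. We write

$$D_f(x,y)=f(x)-f(y)-\eta(x,y)^T\nabla f(y).$$

**Definition 2.1.** See Ref. 1. A function f is invex if $D_f\ge0$ on Γ × Γ, and strictly invex if also $D_f(x,y)>0$ for x ≠ y. We call f locally invex if each point has a neighborhood U with $D_f\ge 0$ on U × U.

**Definition 2.2.** See Ref. 10. A map F: Γ → ℝⁿ is invariant monotone if

$$\eta(x,y)^TF(y)+\eta(y,x)^TF(x)\le0,\qquad x,y\in\Gamma.$$

It is strictly invariant monotone if the inequality is strict for x ≠ y.

For F = ∇f, the inequality reads $D_f(x,y)+D_f(y,x)\ge0$. Thus, invex functions have invariant monotone gradients.

**Definition 2.3.** Let 𝒞 be a class of functions on Γ. A function f is k-consistent with 𝒞 if, for any k points of Γ, there is g ∈ 𝒞 with ∇g = ∇f on a neighborhood of these points. The class 𝒞 has a *gradient test* if, for some k, every function that is k-consistent with 𝒞 belongs to 𝒞.

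**Remark 2.1.** Suppose that 𝒞 is characterized by a condition imposed on all k-tuples of points, and that the condition involves only the points and the germs of ∇f at them. Then 𝒞 has a gradient test. The form of the condition is arbitrary. Each kind of monotonicity in Ref. 10 is such a condition, with k = 2.

If Φ: ℝᵐ → ℝ is smooth, convex, and nondecreasing in each variable, its gradient inequality gives

$$D_{\Phi(f_1,\dots,f_m)}(x,y)\ge\sum_i\partial_i\Phi(f_1(y),\dots,f_m(y))\,D_{f_i}(x,y).\tag{1}$$

Hence, Φ preserves invexity and local invexity. One such Φ is the regularized maximum M(a, b) = [a + b + j(a − b)]/2, where j is smooth and convex and j(t) = |t| for |t| ≥ 1.

**Lemma 2.1.**

(a) Let u be a function with {u ≤ 0} compact, let S ⊂ {u < 0} be compact, and let f be defined near {u ≤ 0}. There are N, δ > 0 and a function $\tilde f\ge H:=N(u+\delta)$ on Γ such that $\tilde f=f$ near S, $\tilde f=H$ near {u ≥ 0}, and $\tilde f=M(f,H)$ on {u < 0}.

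(b) Let h be coercive and invex, and let H be invex. Suppose that f ≥ H, with equality outside a compact set K. There are an invex function w vanishing near K and a compact set L ⊃ K such that $D_{f+w}\ge0$ outside L × K.

**Proof.** (a) Choose δ with u + δ < 0 on S. Then choose N with H < f − 2 on S and H > f + 2 on {u = 0}. Take M(f, H) on {u ≤ 0} and H elsewhere.

(b) If y ∉ K, then $D_f(x,y)\ge D_H(x,y)\ge0$. Take $c>\max_K h$ and L = {h ≤ c + 1}. Choose a smooth convex nondecreasing φ that vanishes on (−∞, c] and satisfies

$$\varphi(t)\ge\max\{-D_f(x,y):h(x)\le t,\ y\in K\},\qquad t\ge c+1.$$

Then w = φ∘h is invex, and $D_w(x,y)=\varphi(h(x))$ for y ∈ K. The assertion follows. □

We refer to (a) as patching f with u around S.

**Assumption S.** There is a coercive invex function h, and the invex functions separate the points of Γ.

**Theorem 2.1.** Let Assumption S hold. The class of invex functions has a gradient test if and only if every locally invex function is invex.

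**Proof.** A function that is 1-consistent with the invex functions is locally invex. This proves sufficiency.

Conversely, let f be locally invex with $D_f(\bar x,\bar y)<0$, and fix k. We construct a k-consistent function that is not invex.

Patch f with h − c around $\{\bar x,\bar y\}$, for a large c, and apply Lemma 2.1(b). This gives a locally invex function $f_1$ with $D_{f_1}(\bar x,\bar y)<0$ such that the closure P of $\{D_{f_1}<0\}$ is compact. By local invexity, P misses the diagonal.

Choose invex functions $g_1,\dots,g_m$ such that each pair in P is separated by one of them. Choose R with $|g_i(x)|,|g_i(y)|<R$ for all i and all (x, y) ∈ P. Let X be the separable Banach space of m-tuples θ of C² functions on ℝ vanishing outside [−R, R], with the C² norm. Put

$$u_\theta=\sum_i\left(e^{g_i}+\theta_i\circ g_i\right).$$

By (1), $u_\theta$ is invex when $\|\theta\|<e^{-R}$. The strict convexity of the exponential gives $D_{u_0}>0$ on P. After multiplying $f_1$ by a large constant, the continuous convex function

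$$\mu(\theta)=\max_P\,\left(-D_{f_1+u_\theta}/D_{u_0}\right)$$

is positive on the ball $\|\theta\|<e^{-R}$.

By Mazur's theorem (Ref. 17), a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense subset. Fix a point θ of differentiability in the ball, and put

$$F=f_1+u_\theta+\mu(\theta)u_0.$$

Then $D_F\ge0$ on P, and the set A of zeros of $D_F$ in P is nonempty and compact. Each pair in A supplies a subgradient of μ at θ, and these subgradients must coincide. Thus, for each $g=g_i$, the functional

$$\vartheta\mapsto\frac{\vartheta(g(x))-\vartheta(g(y))-\vartheta'(g(y))\,\eta(x,y)^T\nabla g(y)}{D_{u_0}(x,y)}\tag{2}$$

is the same for all (x, y) ∈ A.

Take $(x_0,y_0)\in A$, and choose $g=g_i$ with $a:=g(x_0)\ne b:=g(y_0)$. Apply (2) to functions ϑ that are locally constant near the values involved. We obtain

$$g(x)=a,\qquad g(y)=b,\qquad\text{for all }(x,y)\in A.\tag{3}$$

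For ε > 0, the function $F-\varepsilon u_0$ is not invex. We show that it is k-consistent when ε is small.

Choose d > 0 so that [a − 2d, a + 2d] and [b − 2d, b + 2d] are disjoint subsets of (−R, R). Let $z_1,\dots,z_k\in\Gamma$. Each of (a − 2d, a − d) and (a + d, a + 2d) contains an open interval of length d/(k + 1) free of the numbers $g(z_l)$. Let ϑ rise smoothly from 0 to 1 in the middle third of the first interval, fall to 0 in the middle third of the second, and be locally constant elsewhere. We can arrange that $\|\vartheta\|_{C^2}\le C_k$, independently of the points. The function

$$G=F-\varepsilon u_0+\tau\,\vartheta\circ g$$

has the same gradient as $F-\varepsilon u_0$ near each $z_l$.

Outside P, we have $D_G\ge0$ provided that ε < μ(θ) and $\|\theta\|+\tau C_k<e^{-R}$. On the set

$$W=\{(x,y)\in P:|g(x)-a|<d,\ |g(y)-b|<d\},$$

we have $D_G\ge\tau-\varepsilon D_{u_0}$. On the compact set P ∖ W, the function $D_F$ has a positive lower bound by (3), while $D_{\vartheta\circ g}$ is bounded independently of the points. Choose first τ > 0 and then ε > 0 sufficiently small. Then G is invex for every choice of $z_1,\dots,z_k$. □

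## 3. Invariant Monotone Gradients and Geodesic Convexity

The following assumption is in force for the results in the rest of the paper.

**Assumption R.** The kernel η is of class C², η(y, y) = 0, and $\partial_x\eta(y,y)=I$. There is a coercive C² function h that is strongly invex, in the sense that for each compact K ⊂ Γ there is κ > 0 with

$$D_h(x,y)\ge\kappa\|x-y\|^2,\qquad x,y\in K.$$

**Remark 3.1.** The conditions on the diagonal say that η(x, y) = x − y + o(‖x − y‖). The function h plays the role of ‖x‖² and excludes vacuous cases. For instance, let η(x, y) = φ(x − y) on ℝ, with φ(−1) = φ(−2) = 0, φ(1) = 1, and φ(2) = −1. Then only constant functions have invariant monotone gradients, whatever φ is near 0.

Put $B_y(v,w)=\partial_x^2\eta(y,y)[v,w]$. These forms are the Christoffel symbols of a torsion-free connection, which we call the connection of η. Obtaining a connection by differentiating a two-point function on the diagonal is a standard device; compare Ref. 18. For convexity relative to a connection, see Ref. 19.

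**Definition 3.1.** A geodesic is a solution in Γ of $\gamma''+B_\gamma(\gamma',\gamma')=0$. A function f is g-convex if f∘γ is convex for every geodesic γ. A C² function is strongly g-convex if the form

$$\operatorname{Hess}f(v,w)=v^T\nabla^2f\,w-B(v,w)^T\nabla f$$

is everywhere positive definite.

Along a geodesic, (f∘γ)″ = Hess f(γ′, γ′). Taylor's formula gives, locally uniformly,

$$\eta(x,y)=x-y+\tfrac12B_y(x-y,x-y)+o(\|x-y\|^2),\tag{4}$$

$$D_f(x,y)=\tfrac12\operatorname{Hess}_yf(x-y,x-y)+o(\|x-y\|^2),\qquad f\in C^2.\tag{5}$$

In particular, h is strongly g-convex. Since M is convex and its partial derivatives are nonnegative with sum 1, patching one strongly g-convex function with another gives a strongly g-convex function.

**Lemma 3.1.**

(a) Assumption S holds.

(b) If ∇f is invariant monotone, then f is g-convex.

(c) If f is g-convex, then f + εh is locally invex for every ε > 0.

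**Proof.** (a) Given two points, choose a smooth ψ ≥ 0 with compact support K that separates them. Apply Lemma 2.1(b) to h + ψ, with H = h. By taking convex combinations, $D_{h+w+\varepsilon\psi}\ge0$ outside L × K for ε ∈ [0, 1]. On L × K, we have $|D_\psi|\le C\|x-y\|^2$. Hence, h + w + εψ is invex for small ε > 0. Either this function or h + w separates the two points.

(b) Along a geodesic, (4) gives

$$\eta(\gamma(s),\gamma(t))=(s-t)\gamma'(t)+o((s-t)^2),$$

uniformly on compact intervals. For φ = f∘γ and s > t, invariant monotonicity yields φ′(s) − φ′(t) ≥ −o(s − t). Summing over fine partitions shows that φ′ is nondecreasing.

(c) Let x, y be close to a given point, and put r = ‖x − y‖. Consider the closed convex set of C¹ curves γ on [0, 1] from y to x with ‖γ′‖ ≤ 2r. Let Tγ have the same endpoints and satisfy $(T\gamma)''=-B_\gamma(\gamma',\gamma')$. Then (Tγ)′ = x − y + O(r²). Thus, for small r, T is a continuous self-map with relatively compact range. Schauder's theorem gives a geodesic γ from y to x. By (4),

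$$\gamma'(0)=x-y+\int_0^1(1-t)B_\gamma(\gamma',\gamma')\,dt=\eta(x,y)+o(r^2).$$

The convexity of f∘γ now gives $D_f(x,y)\ge-o(r^2)$. The term $\varepsilon D_h$ absorbs this error. □

**Theorem 3.1.** Under Assumption R, the following statements are equivalent:

(i) A function is invex if and only if its gradient is invariant monotone.

(ii) The class of invex functions has a gradient test.

(iii) Every locally invex function is invex.

(iv) The invex functions are exactly the g-convex functions.

**Proof.** Statement (i) implies (ii) by Remark 2.1, and (ii) implies (iii) by Theorem 2.1 and Lemma 3.1(a). Invex functions are always g-convex by Lemma 3.1(b). If (iii) holds and f is g-convex, then f + εh is invex by Lemma 3.1(c). Letting ε → 0 proves (iv). Finally, (iv) and Lemma 3.1(b) give (i). □

**Corollary 3.1.** Let Assumption R hold, and let η be skew, that is, η(x, y) = −η(y, x). If the invex functions have a gradient test, then η(x, y) = x − y.

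**Proof.** Skewness and (4) give B = 0. Hence, all linear functions are g-convex, and they are invex by Theorem 3.1. This forces η(x, y) = x − y. □

**Remark 3.2.** In analogy with Ref. 20, consider the cyclic inequalities

$$\sum_{i=1}^k\eta(x_{i+1},x_i)^T\nabla f(x_i)\le0,\qquad x_{k+1}=x_1.$$

They say that $\sum_iD_f(x_{i+1},x_i)\ge0$, so they hold for invex f. Taken for all k, they also imply invexity. To see this, go from y to x in one step and return along a finely divided polygonal path, whose contribution tends to zero. Theorem 3.1 shows that either cycles of length two suffice or no bound on the length suffices.

The next example shows that C² cannot be replaced by local C^{1,1} regularity.

**Example 3.1.** On ℝ, let η(x, y) = φ(x − y), where φ(0) = 0 and

$$\varphi(u)=\sinh u+\sigma(u)(\cosh u-1),\qquad\sigma(u)=\sin(\log|u|).$$

Let 𝒦 consist of the functions with f″ ≥ f′ and f″ ≥ −f′ in the sense of distributions. Such a function is convex both in the variable $e^x$ and in the variable $e^{-x}$. Hence, it is invex for the kernels $e^{x-y}-1$ and $1-e^{y-x}$. Since η is a pointwise convex combination of these kernels, it is invex for η. In the same way, cosh 2x is strongly invex.

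Conversely, the invariant monotonicity of f′ gives

$$[f'(y+u)-f'(y)]\sinh u\ge\sigma(u)(\cosh u-1)[f'(y+u)+f'(y)].$$

Divide by u², and let u → 0 along sequences with σ(u) = ±1. We obtain f ∈ 𝒦. Thus, (i) holds, and 𝒦 is the class of invex functions.

If both f and −f belong to 𝒦, then f is constant. However, for any continuous connection B on ℝ, the equation f″ = Bf′ has a nonconstant solution, and both f and −f are g-convex. Therefore, 𝒦 is not the class of g-convex functions of any continuous connection.

## 4. Geodesic Kernels

We now pass from the class of functions to the kernel. The results of Sections 4–5 use Assumption R and the following assumption.

**Assumption T.** Either η is real analytic, or η is of class $C^\infty$ and n ≤ 2.

Let $\exp_yv=\gamma(1)$, where γ is the geodesic with γ(0) = y and γ′(0) = v. The map $E(y,v)=(\exp_yv,y)$ is defined on an open connected set 𝒟 ⊂ Γ × ℝⁿ.

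**Definition 4.1.** The connection is simple if E is a diffeomorphism of 𝒟 onto Γ × Γ. In that case, $\log_y$ denotes the inverse of $\exp_y$.

By strong invexity, h has exactly one stationary point p, its minimizer. Put $c_0=h(p)$ and

$$K_c=\{h\le c\},\quad\Omega_c=\{h<c\},\quad\mathcal G_c=E^{-1}(K_c\times K_c),\quad\mathcal G_c^\circ=E^{-1}(\Omega_c\times\Omega_c).$$

For $c>c_0$, the set $\Omega_c$ is connected, since each component contains a stationary point. Its closure is $K_c$. A geodesic with both ends in $K_c$, or in $\Omega_c$, stays in that set.

**Definition 4.2.** A level $c\ge c_0$ is regular if:

(R1) $d\exp_y(v)$ is nonsingular for all $(y,v)\in\mathcal G_c$;

(R2) the n × (n + 1) matrix $[\eta,\partial_x\eta]$ has rank n on $K_c\times K_c$.

**Lemma 4.1.**

(a) The geodesics in $K_c$ have uniformly bounded Euclidean length. On each nonconstant one, the ratio of the speeds at any two points is uniformly bounded.

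(b) The set $\mathcal G_c$ is compact. For $c>c_0$, it is the closure of $\mathcal G_c^\circ$.

(c) If $c>c_0$ satisfies (R1), then E maps $\mathcal G_c^\circ$ diffeomorphically onto $\Omega_c\times\Omega_c$, and maps $\mathcal G_c$ onto $K_c\times K_c$.

(d) The regular levels form an interval $[c_0,c^*)$, where $c_0<c^*\le\infty$.

**Proof.** (a) Let s be Euclidean arclength and T the unit tangent. The geodesic equation gives

$$(\log\|\gamma'\|)_s=-T^TB(T,T),\qquad h_{ss}=\operatorname{Hess}h(T,T)+T^TB(T,T)\,h_s.$$

Thus, $h_{ss}\ge\kappa-C|h_s|$ on $K_c$, with κ > 0. For large N, it follows that $(e^{Nh})_{ss}$ has a positive lower bound. Since $e^{Nh}$ is bounded on $K_c$, the length is bounded. The first identity then bounds the ratio of speeds.

(b) By (a), geodesics $[0,1]\to K_c$ have uniformly bounded speeds, and hence bounded accelerations. Compactness follows from the Arzelà–Ascoli theorem. Shortening a nonconstant geodesic at both ends puts it in $\Omega_c$, because h∘γ is strictly convex. For constant geodesics, use the density of $\Omega_c$ in $K_c$.

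(c) The restriction of E is a proper local diffeomorphism with connected target, so it is a covering. The point (p, p) has the single preimage (p, 0), because $K_{c_0}=\{p\}$. Hence, the covering has one sheet. The last assertion follows by compactness.

(d) The level $c_0$ is regular. Regularity passes to lower levels and, by compactness, to slightly higher levels. □

The next two lemmas provide enough g-convex functions to identify a geodesic. Local constructions of convex functions for a connection can be found in Ref. 19; here we need functions on all of Γ.

**Lemma 4.2.** Let $c>c_0$ be regular. If n ≥ 3, suppose also that c is sufficiently close to $c_0$. Let $\gamma:[0,1]\to\Omega_c$ be a nonconstant geodesic, and let z ∈ Γ lie outside its image. There is a strongly g-convex function g on Γ with g(z) > max g∘γ.

**Proof.** If $z\notin\Omega_c$, take g = h. Otherwise, choose b < c such that $\Omega_b$ contains z and γ. It suffices to find g near $K_b$ that satisfies the required inequality and has Hess g ≥ 0 on $K_b$. We may then add a small multiple of h and patch with h − b around z and γ.

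*Case 1: n = 1.* Take $g(x)=e^{\pm Nx}$ with N large.

*Case 2: n = 2.* Let σ be the maximal extension of γ in $\Omega_c$. It is injective by Lemma 4.1(c), and it leaves $K_b$ by Lemma 4.1(a). The set $\sigma^{-1}(K_b)$ is an interval.

For $o\in\Omega_c\setminus K_b$, Lemma 4.1(c) gives an inverse of $\exp_o$ on $\Omega_c$. By the g-convexity of h, this inverse maps $K_b$ into the half-plane $\{v:v^T\nabla h(o)<0\}$. Polar coordinates in that half-plane therefore give coordinates (r, θ) near $K_b$. The curves θ = const are geodesics with affine parameter r.

If z is not on σ, choose o on σ. Then θ is constant on γ and has a different value at z. If z is on σ, choose o off σ. Then (θ∘σ)′ has no zero on $\sigma^{-1}(K_b)$. Indeed, at a zero σ would be tangent to a geodesic from o, and would therefore contain o. In either case, after changing the sign of θ if necessary, θ(z) > max θ∘γ.

Put $\psi=\theta+\varepsilon e^{Nr}$. The kernel of dψ is spanned by $w=\partial_r-\varepsilon Ne^{Nr}\partial_\theta$. Both Hess θ and Hess r vanish on $(\partial_r,\partial_r)$. Hence,

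$$\operatorname{Hess}\psi(w,w)=\varepsilon Ne^{Nr}\left[N-2\operatorname{Hess}\theta(\partial_r,\partial_\theta)\right]+O(\varepsilon^2).$$

Choose N large and then ε > 0 small. This expression is then positive on $K_b$, and ψ(z) > max ψ∘γ. For large N′, the form Hess ψ + N′ dψ⊗dψ is positive definite on $K_b$. Take $g=e^{N'\psi}$.

*Case 3: n ≥ 3.* Fix a closed ball Q ⊂ Γ centered at p. The constants below depend only on B and h on Q. Suppose that $K_c$ lies in the open ball of radius r about p, with r small.

Use orthonormal coordinates (t, ζ) centered at p, with γ′(0) parallel to the t-axis. A geodesic written as a graph ζ = a(t) satisfies

$$a''=-(B^\zeta-a'B^t)(\tau,\tau),\qquad\tau=(1,a').$$

Thus, for small r, γ lies on such a graph over [−r, r], with ‖a′‖ ≤ 1 and ‖a‖ ≤ 3r.

Put ω = ζ − a(t), so that ‖ω‖ ≤ 4r on $K_c$. Let dots denote derivatives along an arbitrary geodesic through a point of $K_c$. Its velocity is $\dot t\,\tau+(0,\dot\omega)$, and $\ddot\omega=\ddot\zeta-a'\ddot t-a''\dot t^2$. Since B is Lipschitz on Q, the equation for a gives

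$$|\ddot t|\le C(\dot t^2+\|\dot\omega\|^2),\qquad\|\ddot\omega\|\le C(\|\omega\|\dot t^2+|\dot t|\|\dot\omega\|+\|\dot\omega\|^2).$$

Let $q=(1+Nt^2)\|\omega\|^2$. If r ≤ 1 and Nr ≤ 1, then

$$\ddot q\ge2\|\dot\omega\|^2+2N\|\omega\|^2\dot t^2-C_1\left(\|\omega\|^2\dot t^2+\|\omega\||\dot t|\|\dot\omega\|+\|\omega\|\|\dot\omega\|^2\right),$$

with $C_1$ independent of N and r. Take $N=C_1+C_1^2$, and require also that $4rC_1\le1$. Then Hess q ≥ 0 on $K_c$. If z is off the graph, take g = q.

If z is on the graph, take g = ±t + N′h. Here N′ is fixed so that Hess g ≥ 0 on Q. Since ∇h(p) = 0, for small r these two functions are strictly increasing and strictly decreasing, respectively, along the graph. One of them has the required property. □

**Lemma 4.3.** Let c and γ be as in Lemma 4.2, and put y = γ(0), x = γ(1), v = γ′(0). For every ξ ∈ ℝⁿ and ε > 0, there is a strongly g-convex function f on Γ such that

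$$\nabla f(y)=\xi,\qquad f(x)-f(y)=\xi^Tv+\varepsilon.\tag{6}$$

**Proof.** By Lemma 4.1(c), γ is an embedded arc. Choose tubular coordinates (t, ω) with γ(t) = (t, 0), and put

$$f_0=(\xi^Tv)t+\ell^T\omega+\varepsilon t^2+N\|\omega\|^2.$$

Choose ℓ so that $\nabla f_0(y)=\xi$. On the arc, $\operatorname{Hess}f_0(\gamma',\gamma')=2\varepsilon$ and Hess ‖ω‖² = 2‖dω‖². Hence, for large N, $f_0$ is strongly g-convex on an open neighborhood U of the arc.

Let $g_0=h-c$. By Lemma 4.2 and the compactness of $K_c\setminus U$, there are strongly g-convex functions $g_1,\dots,g_m$, negative on the arc, such that $\max_{0\le i\le m}g_i>0$ outside U. For large N′, the strongly g-convex function $u=\sum_{i=0}^me^{N'g_i}-1$ is negative on the arc, and {u ≤ 0} is a compact subset of U. Patch $f_0$ with u around the arc. □

**Lemma 4.4.** Suppose that one of the following holds:

(I) η(E(y, v)) = v on $\mathcal G_c^\circ$, for every level c allowed in Lemma 4.2.

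(II) η(E(y, v)) ∈ ℝv on the same sets, and η(x, y) ≠ 0 for x ≠ y.

Then the connection is simple, and $\eta(x,y)=\alpha(x,y)\log_yx$ with α(x, y) > 0 for x ≠ y. In case (I), α = 1.

**Proof.** For v ≠ 0, put $\alpha=v^T\eta(E(y,v))/\|v\|^2$. We first prove the following claim: if the relation in (I) or (II) holds on $\mathcal G_c^\circ$ for some $c>c_0$, then c is regular and α > 0 on $\mathcal G_c\setminus\{v=0\}$.

By differentiation and Lemma 4.1(b), the identities

$$\eta(E(y,v))=\alpha v,\qquad\partial_x\eta(E(y,v))\,d\exp_y(v)w=\alpha w+(\partial_v\alpha\cdot w)v\tag{7}$$

hold on $\mathcal G_c\setminus\{v=0\}$. In case (I), α = 1.

In case (II), suppose that α(y, v) = 0. The corresponding geodesic γ then has γ(1) = y. Taking w = v in (7) shows that γ′(1) is a multiple of v. Since h∘γ is strictly convex and has equal end values, γ′(1) = −βv with β > 0. By uniqueness of geodesics, γ(1 − s) = γ(βs). Differentiating at s = 1/(1 + β) gives a point of zero velocity, which is impossible. Thus, α has no zero. Since α(y, tv) → 1 as t ↓ 0, it is positive.

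If $d\exp_y(v)w=0$, then (7) shows that w is a multiple of v. Since $d\exp_y(v)v=\gamma'(1)\ne0$, we get w = 0. This proves (R1), the case v = 0 being trivial. By (7), η and the range of $\partial_x\eta$ span ℝⁿ at E(y, v). Together with Lemma 4.1(c) and $\partial_x\eta(y,y)=I$, this proves (R2) and the claim.

If η is analytic, so is E. The identity η∘E − v = 0, or (η∘E) ∧ v = 0, holds on a nonempty open subset of 𝒟, and hence on all of 𝒟. By the claim, every level is regular.

If n ≤ 2, the relation holds on $\mathcal G_c^\circ$ for all $c<c^*$. Were $c^*$ finite, it would hold on their union $\mathcal G_{c^*}^\circ$. The claim would make $c^*$ regular, contrary to Lemma 4.1(d).

In both cases, all levels are regular and the relation holds on 𝒟. Lemma 4.1(c) completes the proof. □

**Theorem 4.1.** Under Assumptions R and T, statements (i)–(iv) of Theorem 3.1 are equivalent to each of the following:

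(v) The connection is simple, and $\eta(x,y)=\log_yx$ for all x, y ∈ Γ.

(vi) For all x, y ∈ Γ,

$$\partial_y\eta(x,y)\,\eta(x,y)+\eta(x,y)+B_y(\eta(x,y),\eta(x,y))=0.\tag{8}$$

(vii) A function is strictly invex if and only if its gradient is strictly invariant monotone.

**Proof.** Suppose that (iv) holds. The functions in Lemma 4.3 are then invex, so $\xi^Tv+\varepsilon\ge\xi^T\eta(x,y)$ for all ξ and all ε > 0. Hence, η(x, y) = v, and Lemma 4.4 gives (v).

Suppose that (v) holds. The geodesic γ from y to x satisfies

$$\eta(y,\gamma(\lambda))=-\lambda\gamma'(\lambda),\qquad\eta(x,\gamma(\lambda))=(1-\lambda)\gamma'(\lambda).\tag{9}$$

Differentiating the second identity at λ = 0 gives (vi).

Suppose that (vi) holds. Fix x, and solve γ′ = η(x, γ)/(1 − t) with γ(0) = y. Since

$$(h\circ\gamma)'\le[h(x)-h(\gamma)]/(1-t),$$

the solution stays in a compact set and exists on [0, 1). By (8), it is a geodesic. By Lemma 4.1(a), its speed is bounded. Thus, it extends to t = 1, and η(x, γ(1)) = 0.

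The continuous map $y\mapsto\exp_y\eta(x,y)$ therefore takes its values in the zero set of η(x, ·), and it sends x to x. The point x is isolated in this zero set, by (4). Since Γ is connected, $\exp_y\eta(x,y)=x$ for all y. Consequently, every g-convex function is invex, which gives (iv).

Finally, under (v), strict invariant monotonicity makes (f∘γ)′ strictly increasing on each nonconstant geodesic, so f is strictly invex. The reverse implication in (vii) is immediate. Conversely, (vii) implies (i) on replacing f by f + εh and letting ε → 0. □

**Remark 4.1.** For γ(λ) = y + λη(x, y), the identities (9) are Condition C of Refs. 4 and 10. Riemannian versions have been used as hypotheses; see Ref. 13. Theorem 4.1 shows that (9) is necessary, once segments are replaced by the geodesics that η itself defines.

Equation (8) can be checked by differentiation alone. For instance, the kernel (sin x − sin y)/cos y, used coordinatewise in Example 2.1 of Ref. 10, has B = −tan y and $\partial_y\eta=-1+\eta\tan y$. Hence, it satisfies (8).

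The next example shows that Assumption T cannot be replaced by smoothness when n = 3.

**Example 4.1.** Let Γ = ℝ × ℂ. Choose a smooth χ: [0, ∞) → [0, 1] with compact support such that χ = 1 on [0, 1] and |rχ′(r)| ≤ 1/2. Consider the connection with geodesic equations

$$t''=0,\qquad z''=G(z)\,t'^2,\qquad G(z)=6iz-8\chi(|z|)z.$$

For large N, the function h = |z|² + Nt² is strongly g-convex.

A Jacobi field vanishing at both ends of a geodesic has zero t-component. Its z-component satisfies $w''=t'^2\,dG(z)w$. Now $\int\bar ww''=-\int|w'|^2$ is real, whereas $\operatorname{Im}(\bar w\,dG(z)w)\ge2|w|^2$. Hence, w = 0 if t′ ≠ 0; this is also clear if t′ = 0. Thus, (R1) holds at all levels. The proofs of Lemma 4.1(a)–(c) use only that h is coercive and strongly g-convex with a single stationary point. Therefore, the connection is simple. The kernel $\eta_0(x,y)=\log_yx$ satisfies Assumption R and induces this connection.

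For |z| ≤ 1, we have G(z) = λ²z, where λ = 1 + 3i. Let (x, y) be close to $(x_0,y_0)$, where $x_0=(\pi/3,0)$ and $y_0=(-\pi/3,0)$. The geodesic from y to x is a graph z = a(t) over [m − 2L, m + 2L], with a small and L close to π/6. Put ρ = cosh λL. At L = π/6,

$$2\rho^2=1-\cosh(\pi/3)\in(-1,0).$$

Hence, |2ρ²| < 1 for all such pairs.

Let f be g-convex, and put F(s, w) = f(m + s, a(m + s) + w). Then F is convex along all small solutions of w″ = λ²w. The solution w cosh λs gives

$$F(0,w)\le\tfrac12\left[F(-L,\rho w)+F(L,\rho w)\right].$$

The solution with values 0 at ±2L and ρw at ±L has the value 2ρ²w at 0. Therefore,

$$F(0,w)\le\tfrac14[f(x)+f(y)]+\tfrac12F(0,2\rho^2w).$$

Iterating, we get F(0, w) ≤ [f(x) + f(y)]/2 for |w| ≤ δ. Here δ > 0 is independent of f and of the pair (x, y).

Put q = (m, a(m) + δ) and $\eta_1(x,y)=2\log_yq$. Since q is not the midpoint of the geodesic, $\eta_1\ne\eta_0$. However,

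$$f(x)-f(y)\ge2[f(q)-f(y)]\ge\eta_1(x,y)^T\nabla f(y).$$

Let β be a nonzero smooth function with values in [0, 1/2] and support close to $(x_0,y_0)$. Put $\eta=(1-\beta)\eta_0+\beta\eta_1$. This smooth kernel equals $\eta_0$ near the diagonal, so it has the same connection. Every g-convex function is invex for η, and h remains strongly invex. Thus, Assumption R and (i)–(iv) hold, but (v) fails.

## 5. Invariant Quasimonotone and Pseudomonotone Gradients

**Definition 5.1.** See Refs. 3 and 10. The following three classes of functions, and the corresponding properties of a map F, are defined by implications required for all x ≠ y. We write $a=\eta(y,x)^TF(x)$ and $b=\eta(x,y)^TF(y)$.

| Function f | Implication | Map F | Implication |
|---|---|---|---|
| quasiinvex | $f(x)\le f(y)\Rightarrow\eta(x,y)^T\nabla f(y)\le0$ | invariant quasimonotone | a > 0 ⇒ b ≤ 0 |
| pseudoinvex | $f(x)<f(y)\Rightarrow\eta(x,y)^T\nabla f(y)<0$ | invariant pseudomonotone | a ≥ 0 ⇒ b ≤ 0 |
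| strictly pseudoinvex | $f(x)\le f(y)\Rightarrow\eta(x,y)^T\nabla f(y)<0$ | strictly invariant pseudomonotone | a ≥ 0 ⇒ b < 0 |

These classes are not convex cones in general, so the proof of Theorem 2.1 does not apply. Put

$$m_f(x,y)=\min\{f(y)-f(x),\ \eta(x,y)^T\nabla f(y)\}.$$

Note that $m_f\le-D_f/2$. We call (x, y) a bad pair for f if x ≠ y and $m_f(x,y)\ge0$. A function without bad pairs is strictly pseudoinvex and belongs to all three classes. A function with $m_f>0$ somewhere belongs to none.

**Lemma 5.1.** Suppose that η(x, y) ≠ 0 for x ≠ y, and that one of the three classes has a gradient test. Let $c>c_0$ be regular. Then $m_f\le0$ on $\Omega_c\times\Omega_c$ for every strongly g-convex function f on Γ.

**Proof.** Suppose that $m_f(\bar x,\bar y)>0$ with $\bar x,\bar y\in\Omega_c$. Choose levels a < b < c with $\bar x,\bar y\in\Omega_a$.

*Step 1: Confining the bad pairs.* Patch f with h − a around $\{\bar x,\bar y\}$ to obtain $f_1$. Put $f_s=(1-s)h+sf_1$ for s ∈ [0, 1]. Each $f_s$ is strongly g-convex and is an increasing affine function of h near {h ≥ a}. It has no local maximum, so its values on $\Omega_a$ are smaller than its value on {h = a}.

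Suppose that x ≠ y, max{h(x), h(y)} ≥ a, and $f_s(x)\le f_s(y)$. Then h(y) ≥ a, h(x) ≤ h(y), and $\nabla f_s(y)$ is a positive multiple of ∇h(y). The strong invexity of h shows that (x, y) is not bad.

Let 𝒰 consist of the functions $f_s+\psi$, where s ∈ [0, 1], ψ is supported in $K_c$, and $\|\psi\|_{C^2}<\rho$. For small ρ, these functions are coercive and strongly g-convex. We claim that, for small d and then small ρ, all of their bad pairs lie in

$$P=\{(x,y)\in K_b\times K_b:\|x-y\|\ge d\}.$$

On $K_{c+1}\times K_{c+1}$, pairs with 0 < ‖x − y‖ < d are excluded by (5) and the bound $|D_\psi|\le C\rho\|x-y\|^2$. Pairs in the same set with ‖x − y‖ ≥ d and max{h(x), h(y)} ≥ b are excluded by compactness. The remaining pairs outside P are excluded by the preceding paragraph, with c + 1 in place of a.

*Step 2: A function with exactly one bad pair.* Let ω be a smooth function supported in $K_c$ and equal to 1 near $K_b$. Let V be the span of $f_1-h$ and the products of ω with the polynomials of degree at most 7. Elements of V take arbitrary values and gradients at any four distinct points of $K_b$. Give V an inner product, and consider the closed set

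$$Z=\{g\in h+V:\max_Pm_g\ge0\}.$$

There is a least $s^*$ with $f_{s^*}\in Z$, and $0<s^*<1$. The set 𝒰 contains a neighborhood of $f_{s^*}$ in h + V. Take $s<s^*$ close to $s^*$, and let F be a point of Z nearest to $f_s$. Then F ∈ 𝒰, and the open ball with center $f_s$ and radius $\|F-f_s\|$ consists of functions without bad pairs. For the nonzero functional $\nu(\psi)=\langle F-f_s,\psi\rangle$ on V, it follows that

$$\nu(\psi)<0\ \Longrightarrow\ F+\tau\psi\text{ has no bad pair for small }\tau>0.\tag{10}$$

Let (x, y) be any bad pair for F. Put

$$\ell_1(\psi)=\psi(y)-\psi(x),\qquad\ell_2(\psi)=\eta(x,y)^T\nabla\psi(y).$$

These functionals are linearly independent on V. By (10), $\ell_1(\psi)\ge0$ and $\ell_2(\psi)\ge0$ imply ν(ψ) ≥ 0. The Farkas lemma gives

$$\nu=\beta_1\ell_1+\beta_2\ell_2,\qquad\beta_1,\beta_2\ge0.\tag{11}$$

If $\ell_i(F)>0$, the condition $\ell_i(\psi)\ge0$ is not needed in this argument, so $\beta_i=0$.

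We claim that $\beta_1>0$. Otherwise, $\beta_2>0$ and $\ell_2(F)=0$.

Observe that ∇F(y) ≠ 0. Indeed, F is coercive and F(x) ≤ F(y), so F has a global minimizer other than y. If y were stationary, strong g-convexity would give two strict local minima. All nearby functions in h + V would have two stationary points. This contradicts (10), because a function without bad pairs has at most one.

Since $\ell_2(F)=0$, condition (R2) gives w with $\nabla F(y)^T\partial_x\eta(x,y)w=2$. Choose ψ ∈ V with $\ell_2(\psi)=-1$ and $\ell_1(\psi)>w^T\nabla F(x)$. Then ν(ψ) < 0. At the pair (x + τw, y), the two entries of $m_{F+\tau\psi}$ are

$$\ell_1(F)+\tau[\ell_1(\psi)-w^T\nabla F(x)]+o(\tau)\qquad\text{and}\qquad\tau+o(\tau).$$

Both are positive for small τ > 0, contrary to (10). This proves the claim.

Thus, every bad pair satisfies F(x) = F(y) and has $\beta_1>0$ in (11). Compare the representations (11) for two bad pairs on functions whose gradients vanish at the points involved. The two pairs must coincide. Hence, F has exactly one bad pair $(x_0,y_0)$.

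*Step 3: Defeating the test.* Choose a smooth χ supported in $K_c$ with $\chi(y_0)>\chi(x_0)$ and $\eta(x_0,y_0)^T\nabla\chi(y_0)>0$. For ε > 0, the function F + εχ belongs to none of the three classes.

Fix k. Choose $0<r<\|x_0-y_0\|/4$ so that the closed ball of radius 2r about $x_0$ lies in $K_c$. Given any k points, the construction in Theorem 2.1 provides a smooth function ϑ of $\|x-x_0\|$ that is locally constant near them, equals 1 for $\|x-x_0\|\le r$, and vanishes for $\|x-x_0\|\ge2r$. Its C² norm is bounded independently of the points.

Let W be the set of pairs in P with $\|x-x_0\|\le r$ and $\|y-y_0\|\le r$. On W,

$$m_{F+\tau\vartheta}=\min\{F(y)-F(x)-\tau,\ \eta(x,y)^T\nabla F(y)\}.$$

For τ > 0, this function does not depend on ϑ and is negative throughout the compact set W. On P ∖ W, the function $m_F$ has a negative upper bound. Choose first τ and then ε small, independently of the k points. Then F + εχ + τϑ belongs to 𝒰 and has no bad pair.

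Therefore, F + εχ is k-consistent with each of the three classes. Since k is arbitrary, none of them has a gradient test. This is a contradiction. □

**Theorem 5.1.** Let Assumptions R and T hold, and let η(x, y) ≠ 0 for x ≠ y. For each of the three classes in Definition 5.1, the following statements are equivalent:

(a) A function belongs to the class if and only if its gradient has the corresponding monotonicity property.

(b) The class has a gradient test.

(c) The connection is simple, and $\eta(x,y)=\alpha(x,y)\log_yx$ with α(x, y) > 0 for all x ≠ y.

In particular, the three characterizations hold or fail together.

**Proof.** Statement (a) implies (b) by Remark 2.1.

Suppose that (b) holds. In Lemma 4.3, take $\xi^Tv<0$ and $0<\varepsilon<-\xi^Tv$. Then f(x) < f(y), so Lemma 5.1 gives $\xi^T\eta(x,y)\le0$. Since this holds whenever $\xi^Tv<0$, the vector η(x, y) is a nonnegative multiple of v. Lemma 4.4 gives (c).

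Suppose that (c) holds. Any two distinct points lie on a nonconstant geodesic γ defined on an open interval. For s ≠ t, the vector η(γ(s), γ(t)) is a positive multiple of (s − t)γ′(t). Hence, the implications of Definition 5.1 reduce to their classical versions for all the functions f∘γ. A differentiable function on an open interval is quasiconvex, pseudoconvex, or strictly pseudoconvex if and only if its derivative is quasimonotone, pseudomonotone, or strictly pseudomonotone, respectively (Ref. 7). This proves (a). □

**Example 5.1.** On ℝⁿ, let

$$\eta(x,y)=(\sinh(x_1-y_1),\dots,\sinh(x_n-y_n)).$$

This kernel is analytic and skew, and it has no zeros off the diagonal. As in Example 3.1, the function $\sum_i\cosh2x_i$ is strongly invex. By Corollary 3.1, the invex functions have no gradient test.

Here B = 0 and $\log_yx=x-y$. For n = 1, the three characterizations in Theorem 5.1 therefore hold. For n ≥ 2, the vector η(x, y) is not always parallel to x − y, so none of the three classes has a gradient test.

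## 6. Conclusions

We have obtained necessary and sufficient conditions for invariant monotonicity to characterize invexity. Diagram 1 collects the results for invex functions. The horizontal equivalences use Assumption R, and the vertical one uses Assumption T as well.

$$\begin{array}{ccccc}
\begin{array}{c}\text{invariant monotonicity}\\ \text{characterizes invexity}\end{array}&\Longleftrightarrow&\begin{array}{c}\text{invexity has}\\ \text{a gradient test}\end{array}&\Longleftrightarrow&\begin{array}{c}\text{invexity is}\\ \text{g-convexity}\end{array}\\[2mm]
&&\Updownarrow&&\\
&&\eta(x,y)=\log_yx&&
\end{array}$$

Diagram 2 applies to each of quasiinvexity, pseudoinvexity, and strict pseudoinvexity. It uses Assumptions R and T and the absence of zeros of η off the diagonal.

$$\begin{array}{c}\text{the corresponding monotonicity}\\ \text{characterizes the class}\end{array}\Longleftrightarrow\begin{array}{c}\text{the class has}\\ \text{a gradient test}\end{array}\Longleftrightarrow\begin{array}{c}\eta(x,y)=\alpha(x,y)\log_yx,\\ \alpha>0.\end{array}$$

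Under these assumptions, the Karamardian–Schaible theory extends to geodesic convexity for affine connections, and no definition of monotonicity using a bounded number of points extends it further. We have not determined which nonanalytic kernels satisfy the quasi and pseudo characterizations when n ≥ 3.
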